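# THE OPTIMAL EXPONENT FOR MATRIX-VECTOR PRODUCTS IN DISCRETE HAMILTON-JACOBI-BELLMAN EQUATIONS IS ONE HALF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone implicit schemes for control problems with jumps combine a local controlled operator with a dense nonnegative matrix, which is usually accessed through matrix-vector products. Lagging the dense term takes $O(\Lambda\log(1/\varepsilon))$ products to reach accuracy $\varepsilon$, where $\Lambda\ge1$ is the jump intensity times the timestep. We determine the best exponent of $\Lambda$ for randomized algorithms, assuming a finite control set and exact arithmetic, and counting only products. For every fixed $0<\eta<1/2$, we show that $\Lambda^{1/2+\eta}$ products suffice, up to polylogarithmic factors in the problem size and $1/\varepsilon$. Conversely, for large $\Lambda$ there are equations with two controls and polynomially many unknowns for which more than $\Lambda^{1/2-\eta}$ products are necessary. This holds even if transposed products are allowed and only one component is wanted, to constant accuracy. Both results apply to discounted Markov decision problems, with $\Lambda=\gamma/(1-\gamma)$.

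**Key words.** HJB equation, fixed point policy iteration, jump diffusion, matrix-vector complexity, lower bound, Markov decision problem

**AMS subject classifications.** 65Y20, 65M12, 90C40, 93E20

## 1. Introduction.

Valuing an American option or a withdrawal guarantee on an asset with jumps leads to a Hamilton-Jacobi-Bellman (HJB) equation with an integral term. After implicit discretization, the controls typically act on a sparse matrix, while the integral produces a dense one. The dense matrix is expensive to factor, but it can be applied to a vector by an FFT [5]. It is therefore common to evaluate the jump term at the previous iterate [4].

Huang, Forsyth and Labahn [8] combine this splitting with policy iteration and prove convergence under general conditions. In their jump diffusion experiments the dense products dominate the cost, and their scheme needs roughly half as many as full policy iteration. This raises the question of how far the count can be reduced. If the local control problem could be solved at no cost, how many products with the jump matrix would still be needed?

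Let $\Lambda$ be the jump intensity times the timestep. Solving the local problem between products contracts the error by $\Lambda/(1+\Lambda)$ per product. This is fast for the small values of $\Lambda$ in [8]. It is slow for long timesteps, rapid regime switching and fine truncations of infinite activity processes. The same difficulty arises in Markov decision problems (MDPs) with discount factor $\gamma$ close to one.

For MDPs, Goyal and Grand-Clément [7] and Lee and Ryu [12] show that the rate of value iteration is essentially optimal among methods whose iterates stay in the span of earlier residuals. Their bounds do not cover other methods. Jin, Karmarkar, Sidford and Wang [11] trade products against sampled transitions, using about $\Lambda/h$ products and $h^2$ samples per row. If one sample from every row is charged as a product, this gives the exponent $2/3$.

For linear systems, lower bounds against all randomized algorithms are known [2, 3, 18]. They use rotation invariant random matrices, which lack the sign pattern of a monotone scheme. This pattern matters: the method of [9] learns a spectral approximation of a graph Laplacian from polylogarithmically many products. We know of no earlier lower bound that excludes a polylogarithmic count for Bellman equations.

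We prove the following for monotone equations with $N$ unknowns and a finite control set.

- For every fixed $\eta>0$, a randomized splitting method reduces a known maximum norm error bound by a factor $\varepsilon$ with $\Lambda^{1/2+\eta}$ products, up to polylogarithmic factors (Theorem 3.4). It uses no transposed products. The bound does not depend on the size of the local coefficients, such as penalty parameters.
- For every fixed $0<\eta<1/2$ and all large $\Lambda$, every randomized algorithm needs more than $\Lambda^{1/2-\eta}$ products on some equation with $N\le\Lambda^{24/\eta}$ (Theorem 5.3). The equation has two controls and an uncontrolled jump matrix. Transposed products are allowed, and the task is only to find one component within $1/3$.
- Among bounds of the form $\Lambda^\theta$ times a polylogarithmic factor, the infimum of attainable exponents is therefore $1/2$. The same holds for discounted MDPs (Corollary 5.4).

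These are worst case results in exact arithmetic. The upper bound counts products and is not a bound on total running time. The equations in the lower bound have the algebraic structure of monotone schemes, but do not come from a particular asset price model.

## 2. Methods for Solving the Discrete Equations.

### 2.1. Preliminaries.

Let $Z$ be a finite set of controls. We index rows by pairs $a=(i,q)$, with $1\le i\le N$ and $q\in Z$. Given row vectors $\mathcal M_a,J_a$ and scalars $\mathcal C_a$, put

$$R_a(V)=\mathcal C_a-\mathcal M_aV+\Lambda(J_aV-V_i),\qquad R(V)_i=\max_{q\in Z}R_{(i,q)}(V).$$

We wish to solve

$$R(V)=0. \tag{2.1}$$

We write $\mathbf e$ for the vector of ones and $\mathbf e_i$ for a coordinate vector. An unmarked norm is the maximum norm.

ASSUMPTION 2.1. *We have $\Lambda\ge1$, and for each $a=(i,q)$:*

*(a) $\mathcal M_{a,j}\le0$ for $j\ne i$, and $\mathcal M_a\mathbf e\ge1$;*

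*(b) $J_a\ge0$ and $J_a\mathbf e=1$.*

REMARK 2.1 (Relation to the usual splitting). The equations in [8] have the form $\max_Q\{-\mathcal A(Q)V+\mathcal B(Q)V+\mathcal C(Q)\}=0$. Suppose that $\mathcal A$ has nonpositive off-diagonals, $\mathcal B\ge0$ has row sums at most $\Lambda$, and $\mathcal A-\mathcal B$ has row sums at least one. We obtain (2.1) by setting

$$\mathcal M_a=\mathcal A_a-(\mathcal B_a\mathbf e)\mathbf e_i^T,\qquad \Lambda J_a=\mathcal B_a+(\Lambda-\mathcal B_a\mathbf e)\mathbf e_i^T .$$

This costs one product, to find $\mathcal B\mathbf e$. A discounted MDP is the case $\mathcal M_a=\mathbf e_i^T$, with $\gamma=\Lambda/(1+\Lambda)$ and rewards $(1-\gamma)\mathcal C_a$.

We have $R_a(V+f)=R_a(V)-\mathcal L_af$, where

$$\mathcal L_af=(\mathcal M_a\mathbf e)f_i+\sum_{j\ne i}|\mathcal M_{a,j}|(f_i-f_j)+\Lambda\sum_jJ_{a,j}(f_i-f_j). \tag{2.2}$$

LEMMA 2.1 (Comparison). *Suppose that $\mathcal M_a\mathbf e\ge\omega\ge1$ for all $a$. Then (2.1) has a unique solution $V^*$. If $R(W)-R(U)\le c\,\mathbf e$ with $c\ge0$, then $U-W\le(c/\omega)\mathbf e$. In particular, $\|U-V^*\|\le\|R(U)\|/\omega$.*

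*Proof.* Suppose that $U-W$ has a positive maximum at $i$, and let $a=(i,q)$ attain $R(U)_i$. By (2.2),

$$c\ge R_a(W)-R_a(U)=\mathcal L_a(U-W)\ge\omega(U-W)_i .$$

For small $\tau>0$, the map $V\mapsto V+\tau R(V)$ is a maximum of affine maps with nonnegative coefficients and row sums at most $1-\tau\omega$. It is a contraction, which gives existence and uniqueness. ∎

### 2.2. Cost Model.

An algorithm is given $\mathcal M$, $\mathcal C$ and $\Lambda$. It learns about the $N|Z|\times N$ matrix $J$ only through *products* $Jv$ or $J^Tw$. The real vectors $v,w$ may be any measurable functions of earlier answers and of random choices. All other computation is free. If $J_{(i,q)}$ does not depend on $q$, a product is one multiplication by the $N\times N$ jump matrix or its transpose.

### 2.3. Lagging and Damping.

Let $\omega$ be as in Lemma 2.1, and let $v$ approximate $V^*$. A *lagged step* finds $v'$ from

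$$\max_{q}\{\mathcal C_a-\mathcal M_av'-\Lambda v'_i+\Lambda J_av\}=0 .$$

It uses one product. This equation has row sums at least $\omega+\Lambda$, and its residual at $V^*$ has norm at most $\Lambda\|v-V^*\|$. Lemma 2.1 gives

$$\|v'-V^*\|\le\frac{\Lambda}{\Lambda+\omega}\|v-V^*\|. \tag{2.3}$$

For $\omega'\ge\omega$, a *damped step* finds $u$ from $R(u)=(\omega'-\omega)(u-v)$. This is an equation of type (2.1) with row sums at least $\omega'$. Evaluating its residual at $V^*$ gives

$$\|u-V^*\|\le\Big(1-\frac{\omega}{\omega'}\Big)\|v-V^*\|,\qquad\text{and hence}\qquad \|R(u)\|\le2\omega'\|v-V^*\|. \tag{2.4}$$

### 2.4. Sampled Splitting.

A *$k$-sample matrix* is a random matrix $\hat J$ in which each row $\hat J_a$ is the empirical distribution of $k$ independent draws from $J_a$. Different rows may be dependent. Lemma 3.1 constructs such matrices from products.

The *correction* of a vector $u$ is the solution of $\hat R(V)=0$, where

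$$\hat R_a(V)=\mathcal C_a-\mathcal M_aV+\Lambda(\hat J_aV-V_i)+\Lambda(J_a-\hat J_a)u \tag{2.5}$$

and $\hat R(V)_i=\max_q\hat R_{(i,q)}(V)$. The sampled part of the jump term is implicit, and only the remainder is lagged. A correction uses the single product $Ju$. Related corrections appear in variance reduced value iteration [19] and operator splitting value iteration [16].

### 2.5. Multilevel Iteration.

For $\omega\ge1$ and $b\in\mathbb R^N$, let $E(\omega,b)$ denote the equation

$$R(V)-(\omega-1)V+b=0 .$$

It has the form (2.1), with the same $J$ and with row sums at least $\omega$. Fix integers $m\ge1$ and $\ell\ge2$, and set

$$K=\Lambda^{1/(2m)},\qquad \omega_n=K^n\sqrt\Lambda\quad(0\le n\le m),\qquad k=\lceil2000K\ell\sqrt\Lambda\rceil .$$

Thus $\omega_m=\Lambda$. The first algorithm reads from a list of independent $k$-sample matrices.

**Algorithm 2.1** Solve$(n,b,v)$, an approximate solver for $E(\omega_n,b)$

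1. Repeat $\ell$ times:
   - If $n=m$, replace $v$ by a lagged step for $E(\omega_m,b)$.
   - If $n<m$, compute $\tilde u=\text{Solve}(n+1,\ b+(\omega_{n+1}-\omega_n)v,\ v)$. Then replace $v$ by the correction of $\tilde u$ for $E(\omega_n,b)$, using the next unused matrix in the list.
2. Return $v$.

A call with $n=0$ reads at most $2\ell^m$ sample matrices and uses at most $2\ell^{m+1}$ products.

**Algorithm 2.2** Sampled Splitting Iteration, given $W^0$ and $\varepsilon$

1. Construct a list of $2\ell^m$ independent $k$-sample matrices. Set $h=\varepsilon/(2\omega_0)$ and $n_*=\lceil\omega_0\log(2/\varepsilon)\rceil$.
2. For $n=0,\dots,n_*-1$:
   - Compute $\text{Solve}(0,(\omega_0-1)W^n,W^n)$, reading the same list from its beginning.
   - Draw a fresh uniform $\theta_n\in[0,1)$. Round each component of the result down to the grid $h(\mathbb Z+\theta_n)$ to obtain $W^{n+1}$.
3. Return $W^{n_*}$.

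Reusing samples across damped problems is the idea of [11]. Random rounding as a means of reusing randomness goes back to [17]. The recursion in Algorithm 2.1 is what reduces the number of samples from quadratic to almost linear in $\Lambda/\omega_0$.

## 3. Convergence of the Sampled Splitting Iteration.

We first show that products can sample all rows at once. The construction adapts an idea from perfect sampling in data streams [10]: the test that accepts a sample is made independent of the identity of that sample.

LEMMA 3.1 (Sampling). *Let $\ell\ge\log_2(2N)$. With at most $600\ell^2k$ products $Jv$, one can compute a stochastic matrix that agrees with a $k$-sample matrix except with probability*

$$N|Z|\big(200\ell k\,(4/5)^\ell+e^{-k/4}\big).$$

*Proof.* A trial is performed as follows. For each column $j$, draw an independent Poisson process $\mathcal P_j$ of rate one on $(0,1)$. Give each point $t$ independent uniform signs $\xi_1(t),\dots,\xi_\ell(t)$, and put

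$$v_j=\sum_{t\in\mathcal P_j}\frac1t,\qquad v^{(l)}_j=\sum_{t\in\mathcal P_j}\frac{\xi_l(t)}t .$$

Multiply $J$ by $v$ and by each $v^{(l)}$. For each binary digit, also multiply $J$ by the restriction of $v$ to the columns whose index has a one in that digit. This takes at most $3\ell$ products.

Fix a row $a$, and write $Y=J_av$. The row *accepts* if $Y>2$ and $|J_av^{(l)}|\ge4Y/5$ for every $l$. It then outputs the index that has a one in exactly those digits whose restricted product exceeds $Y/2$.

Assign to $t\in\mathcal P_j$ the size $J_{a,j}/t$ and the label $j$. The sizes sum to $Y$. Points with label $j$ and size $x>1$ have intensity $J_{a,j}\,dx/x^2$. By the marking theorem, conditional on all sizes and signs, the labels of the points of size greater than one are independent draws from $J_a$.

Acceptance depends only on sizes and signs. If the row accepts and some point has size greater than $Y/2$, then that size exceeds one and the output is the label of that point. Conditional on sizes and signs, the output is then an exact draw from $J_a$.

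If no size exceeds $Y/2$, the squared sizes sum to at most $Y^2/2$. By Chebyshev's inequality, each sign test passes with probability at most $25/32<4/5$. Acceptance of this kind therefore has probability at most $(4/5)^\ell$.

The points of size at most one have expected total size $\sum_jJ_{a,j}\log(1/J_{a,j})\le\ell$. Their total is thus at most $2\ell$ with probability at least $1/2$. Independently, with probability $e^{-1}/(18\ell)$, there is exactly one other point and its size is at least $18\ell$. When both events occur the row accepts. Each trial is therefore accepted with probability at least $1/(100\ell)$.

Run $200\ell k$ independent trials, and keep the first $k$ outputs of each row. Replace missing or invalid outputs by the index $1$. By the Chernoff bound, a row has fewer than $k$ acceptances with probability at most $e^{-k/4}$.

For the analysis, substitute fresh draws from $J_a$ for missing outputs and for outputs accepted without a point of size above $Y/2$. This gives a $k$-sample matrix. A union bound over rows and trials finishes the proof. ∎

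The next lemma shows that a correction reduces the error once a damped step has made the residual small. Its quadratic barrier plays the role of the total variance bound in [1].

LEMMA 3.2 (Correction). *Suppose that $\mathcal M_a\mathbf e\ge\omega$ for all $a$, and let $K\ge1$. Let $u$ be a fixed vector with*

$$\|u-V^*\|\le D,\qquad R(u)\le2K\omega D\,\mathbf e .$$

*If $k\ge2000K\ell\Lambda/\omega$, then the correction of $u$ lies within $D/3$ of $V^*$, except with probability $4N|Z|e^{-\ell}$.*

*Proof.* If $D=0$, the correction is $V^*$. Otherwise define

$$z=\frac{u-V^*}{D},\qquad w_i=z_i-\frac{z_i^2}4,\qquad \Delta_a=-\frac{R_a(V^*)}{D},\qquad s_a^2=\sum_jJ_{a,j}(z_j-z_i)^2 .$$

Then $\Delta_a\ge0$, and every node has a control with $\Delta_a=0$. The residual bound says that $\mathcal L_az\ge-\Delta_a-2K\omega$. We also have

$$w_i-w_j=\Big(1-\frac{z_i}2\Big)(z_i-z_j)+\frac{(z_i-z_j)^2}4,\qquad w_i\ge\Big(1-\frac{z_i}2\Big)z_i .$$

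Insert these relations in (2.2). Since $1/2\le1-z_i/2\le3/2$,

$$\mathcal L_aw\ \ge\ \Big(1-\frac{z_i}2\Big)\mathcal L_az+\frac\Lambda4s_a^2\ \ge\ -\frac32\Delta_a-3K\omega+\frac\Lambda4s_a^2 . \tag{3.1}$$

Let $\delta=1/(24K)$ and $f^\pm=z\mp\delta w$. These fixed vectors satisfy $\|f^\pm\|\le2$ and $|f^\pm_j-f^\pm_i|\le2|z_j-z_i|$. Their variances under $J_a$ are therefore at most $4s_a^2$. By Bernstein's inequality, except with probability $4N|Z|e^{-\ell}$, we have for all $a$ and both signs

$$|(\hat J_a-J_a)f^\pm|\le s_a\sqrt{\frac{8\ell}k}+\frac{8\ell}{3k}\le\frac\delta4s_a^2+\frac{9\ell}{\delta k}\le\frac\delta4s_a^2+\frac{\omega}{8\Lambda}. \tag{3.2}$$

Set $V^\pm=V^*\pm D(\delta w+\mathbf e/4)$. Equation (2.5) can be written as $\hat R_a(V)=R_a(V)+\Lambda(\hat J_a-J_a)(V-u)$. Since $(\hat J_a-J_a)\mathbf e=0$,

$$\frac{\hat R_a(V^\pm)}D=-\Delta_a\mp\Big(\delta\mathcal L_aw+\frac{\mathcal M_a\mathbf e}4\Big)-\Lambda(\hat J_a-J_a)f^\pm .$$

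When (3.1) and (3.2) are applied, the terms in $s_a^2$ cancel. For every $a$,

$$\frac{\hat R_a(V^+)}D\le-\Big(1-\frac{3\delta}2\Big)\Delta_a+\frac\omega8-\frac\omega4+\frac\omega8\le0 .$$

For every $a$ with $\Delta_a=0$,

$$\frac{\hat R_a(V^-)}D\ge-\frac\omega8+\frac\omega4-\frac\omega8=0 .$$

Hence $\hat R(V^+)\le0\le\hat R(V^-)$. By Lemma 2.1, the correction lies between $V^-$ and $V^+$. Finally, $\|\delta w+\mathbf e/4\|\le5/96+1/4<1/3$. ∎

PROPOSITION 3.3 (Inner Iteration). *Let $2^\ell\ge24\sqrt\Lambda$. Let $b,v$ be independent of a list of independent $k$-sample matrices. Except with probability $8\ell^mN|Z|e^{-\ell}$, the call* Solve$(0,b,v)$ *multiplies the distance to the solution of $E(\omega_0,b)$ by at most $2^{-\ell}$.*

*Proof.* Consider one repetition at a level $n<m$. Let $D$ be the distance from the current $v$ to the solution of the equation at that level. Let $u$ be the exact solution of the equation passed to level $n+1$. Then $u$ is a damped step with $\omega=\omega_n$ and $\omega'=K\omega_n$. By (2.4), it satisfies the hypotheses of Lemma 3.2.

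The equation, $u$ and $D$ are determined before this repetition reads its sample matrix. We may therefore condition on the past and apply Lemma 3.2. There are at most $2\ell^m$ such repetitions. Outside an event of the stated probability, the conclusion of the lemma holds for all of them.

In that case every repetition halves its error, as we show by downward induction on $n$. At level $m$ this is (2.3). At level $n<m$, the induction hypothesis gives

$$\|\tilde u-u\|\le2^{-\ell}\|v-u\|\le2^{1-\ell}D .$$

By Lemma 2.1, the corrections of $u$ and $\tilde u$ differ by at most $2\Lambda\|\tilde u-u\|/\omega_n\le D/6$. The new error is at most $D/3+D/6=D/2$. ∎

THEOREM 3.4 (Upper Bound). *Fix $m\ge1$. Let Assumption 2.1 hold, let $\|W^0-V^*\|\le1$, and let $0<\varepsilon,\alpha<1$. Take*

$$\ell=\Big\lceil C_m\log\frac{2N|Z|\Lambda}{\varepsilon\alpha}\Big\rceil ,$$

*where $C_m$ is a sufficiently large constant depending only on $m$. With probability at least $1-\alpha$, Algorithm 2.2 returns a vector within $\varepsilon$ of $V^*$. It uses*

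$$O\big(\Lambda^{\frac12+\frac1{2m}}\,\ell^{\,m+3}\big)$$

*products $Jv$ and no transposed products.*

*Proof.* Constructing the list costs $O(\ell^{m+2}k)$ products. The loop costs $O(n_*\ell^{m+1})$, and $n_*=O(\ell\sqrt\Lambda)$. This gives the count.

Assume first that the list consists of exact $k$-sample matrices. Define a reference sequence by $\bar W^0=W^0$ and the following rule. Let $U^n$ solve $E(\omega_0,(\omega_0-1)\bar W^n)$ exactly, and obtain $\bar W^{n+1}$ by rounding $U^n$ with the shift $\theta_n$. This sequence is independent of the list. By (2.4),

$$\|\bar W^n-V^*\|\le(1-1/\omega_0)^n+h\omega_0 .$$

Thus $\|\bar W^{n_*}-V^*\|\le\varepsilon$ and $\|U^n-\bar W^n\|\le4$.

By Proposition 3.3, the inner iteration started at $\bar W^n$ returns a vector within $2^{2-\ell}$ of $U^n$, except with probability $8\ell^mN|Z|e^{-\ell}$. Since $\theta_n$ is independent of $U^n$, the probability that some component of $U^n$ is within $2^{2-\ell}$ of the grid is at most $N2^{3-\ell}/h$. If neither exception occurs for any $n$, induction gives $W^n=\bar W^n$ for all $n$.

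Including Lemma 3.1, the total failure probability is at most

$$n_*\big(8\ell^mN|Z|e^{-\ell}+N2^{3-\ell}/h\big)+2\ell^mN|Z|\big(200\ell k(4/5)^\ell+e^{-k/4}\big).$$

This is at most $\alpha$ when $C_m$ is large enough. ∎

## 4. A Control Problem with a Hidden Jump Matrix.

We now construct the equations for the lower bound. They contain a chain of secret addresses. Each address identifies a few entries of the jump matrix, and those entries encode the next address. A controller who knows the matrix can follow one link in about $\sqrt\Lambda$ moves. An algorithm that sees only products will need one product per link.

The chain is a form of pointer chasing [15]. The controller is checked by evaluating polynomials at random points, as in interactive proofs [13, 6]. Hiding a bit in a product of entries from large random tables is familiar from bounded storage cryptography [14]. The difficulty here is that a dense transition forgets the row from which it started, so the controller could use a more favorable row. We prevent this with random audits.

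### 4.1. Formulation of the Control Problem.

Fix $0<\eta<1/2$. From now on $\Lambda$ is large, and implied constants may depend on $\eta$. Set

$$T=\lfloor\Lambda^{1/2-\eta}\rfloor+1,\qquad d=\lceil\sqrt\Lambda\rceil,\qquad L=\lceil18/\eta\rceil,$$

$$\kappa=\lceil\log^2\Lambda\rceil,\qquad \sigma=1/\log\Lambda,\qquad \nu=3-1/L .$$

Let $p$ be a prime in $[\Lambda^2,4\Lambda^2]$.

An *address* is a tuple $x=(i_1,j_1,\dots,i_L,j_L)\in\{1,\dots,d\}^{2L}$. We identify it with the polynomial over $\mathbb F_p$ having these coefficients. Distinct addresses agree at fewer than $2L$ points. A *claim* is a pair $c=(u,z)\in\mathbb F_p^2$, and $x$ *satisfies* $c$ if $x(u)=z$.

There are addresses $x^0,\dots,x^T$. The address $x^0$ is fixed and public. The others are independent, and $x^1,\dots,x^{T-1}$ are uniform. The last address $x^T$ is uniform on two fixed addresses, exactly one of which satisfies a fixed claim $y_*$.

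A *test at stage $t$* is a tuple $g=(t,y,n,c)$, where $1\le t\le T$, $0<n<2\kappa$, and $y,c$ are claims. We call $y$ true if $x^t$ satisfies it, and $c$ true if $x^{t-1}$ satisfies it. The integer $n$ is a counter. Each test has its own $L$ matrices of size $d\times d$,

$$X^{g,r}=\beta^{g,r}+\sigma G^{g,r},\qquad 1\le r\le L .$$

The entries of the $G^{g,r}$ are standard normal, independent of each other and of everything else. Given the addresses, the entries of the $\beta^{g,r}$ are independent uniform signs conditioned on

$$\prod_{r=1}^L\beta^{g,r}_{i_rj_r}=\begin{cases}+1&\text{if $y$ is true},\\-1&\text{if $y$ is false},\end{cases}\qquad\text{where }(i_1,j_1,\dots,i_L,j_L)=x^{t-1}. \tag{4.1}$$

There are polynomially many entries. Hence, with probability $1-o(1)$,

$$|X^{g,r}_{ij}-\beta^{g,r}_{ij}|\le\frac1{100L}\qquad\text{for all }g,r,i,j. \tag{4.2}$$

Under (4.2), the following rules define a controlled Markov chain with absorbing nodes Win and Lose. In rules 3 to 7, $g=(t,y,n,c)$.

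1. **Claim$(t,y)$.** If $t=0$, this node is Win when $x^0$ satisfies $y$, and Lose otherwise. If $t\ge1$, the controller chooses a claim $c$ and moves to Test$(t,y,\kappa,c)$.
2. **Test$(t,y,n,c)$.** This node is Lose if $n=0$, and Claim$(t-1,c)$ if $n=2\kappa$. Otherwise it is a test $g$. The controller chooses signs $s_1,\dots,s_L$ with product $+1$. Then $r$ is drawn uniformly, and the chain moves to Hub$(g,r,s_r)$.
3. **Hub$(g,r,s)$.** The controller chooses $i\in\{1,\dots,d\}$ and moves to Row$(g,r,s,i)$.
4. **Row$(g,r,s,i)$.** For each $j$, the chain moves to Col$(g,r,s,j)$ with probability $(2+sX^{g,r}_{ij})/(4d)$. It moves to Audit$(g,r,i)$ with probability $\nu/(4d)$. Otherwise it returns to Hub$(g,r,s)$.
5. **Col$(g,r,s,j)$.** The controller may return to Hub$(g,r,s)$. It may instead name an address $x$ that satisfies $c$ and has $r$th column coordinate $j$, and move to Commit$(t,y,n+1,x)$.
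6. **Audit$(g,r,i)$.** The controller may move to Lose. It may instead name an address $x$ that satisfies $c$ and has $r$th row coordinate $i$, and move to Commit$(t,y,n-1,x)$.
7. **Commit$(t,y,n',x)$.** A uniform $u\in\mathbb F_p$ is drawn, and the chain moves to Test$(t,y,n',(u,x(u)))$.

Only rule 4 depends on hidden data.

### 4.2. Associated Algebraic Equations.

Replace every choice by a binary decision tree, of depth $O(\log\Lambda)$. Each node is then absorbing, a chance node, or a decision node with two successors.

Each stage has $O(\Lambda^8\log^2\Lambda)$ tests, and each test accounts for $O(d^{2L+1})$ nodes. For large $\Lambda$ it follows that

$$N\le\Lambda^{L+10}\le\Lambda^{24/\eta}.$$

Take $Z=\{0,1\}$. At a decision node $i$ with successors $i(0),i(1)$, put

$$\mathcal M_{(i,q)}=(1+\Lambda)\mathbf e_i^T-\Lambda\mathbf e_{i(q)}^T,\qquad J_{(i,q)}=\mathbf e_i^T . \tag{4.3}$$

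At every other node put $\mathcal M_{(i,q)}=\mathbf e_i^T$, and let $J_{(i,q)}$ be the transition distribution. Set $\mathcal C=1$ at Win and $\mathcal C=0$ elsewhere. Assumption 2.1 holds, $J$ does not depend on the control, and $\mathcal M,\mathcal C$ are not random.

Equation (2.1) is now the dynamic programming equation of the chain, with discount factor $\Lambda/(1+\Lambda)$. Thus $V_i^*$ is the largest probability of reaching Win from $i$ when the chain is killed with probability $1/(1+\Lambda)$ before each move. Let $i_*$ be the node Claim$(T,y_*)$.

PROPOSITION 4.1. *Uniformly over data satisfying (4.1) and (4.2), we have $V^*_{i_*}=1-o(1)$ if $x^T$ satisfies $y_*$, and $V^*_{i_*}=o(1)$ otherwise.*

*Proof.* Put $\mu=1/(16L)$ and $\rho=1+\mu$. We will use the inequality

$$\pi\rho+(1-\pi)\rho^{-1}\le1\qquad\text{for }\pi\le\tfrac12-\mu. \tag{4.4}$$

At stage $t$, let $i_r,j_r$ be the coordinates of $x^{t-1}$. For Hub$(g,r,s)$ define

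$$w=2+sX^{g,r}_{i_rj_r},\qquad \pi=\frac{w}{w+\nu}.$$

If the controller always chooses row $i_r$ and leaves through column $j_r$ but no other column, then $\pi$ is the probability of leaving before an audit. By (4.2),

$$\tfrac12+\mu\le\pi\le\tfrac12+\tfrac1{10L}\quad\text{if }s=\beta^{g,r}_{i_rj_r},\qquad\quad \pi\le\tfrac3{10}\quad\text{otherwise}. \tag{4.5}$$

*Suppose that $y_*$ is true.* Let the controller begin each stage with a true claim $c$. In every test it chooses $s_r=\beta^{g,r}_{i_rj_r}$, uses only row $i_r$, leaves only through column $j_r$ or an audit, and names $x^{t-1}$. All claims remain true, and the signs are admissible by (4.1).

Ignore killing for the moment. By (4.5), each test raises the counter with probability at least $1/2+\mu$. By (4.4), $\rho^{-n}$ is a supermartingale, so a stage ends at Lose with probability at most $\rho^{-\kappa}$.

The counter has drift at least $2\mu$, so a stage contains at most $\kappa/(2\mu)$ tests in expectation. Each visit to a row ends the test with probability $(w+\nu)/(4d)\ge1/d$. The expected total number of moves is therefore

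$$O(T\kappa d\log\Lambda)=O(\Lambda^{1-\eta}\log^3\Lambda)=o(\Lambda).$$

Killing thus has probability $o(1)$, and $V^*_{i_*}\ge1-T\rho^{-\kappa}-o(1)=1-o(1)$.

*Suppose that $y_*$ is false,* and fix any strategy. Call a draw at a Commit node *exceptional* if $x\ne x^{t-1}$ but $x(u)=x^{t-1}(u)$. The expected number of moves before killing is at most $\Lambda$. An exceptional draw therefore occurs with probability at most $2L\Lambda/p=o(1)$. Stop the chain at the first such draw.

Consider a stage entered with $y$ false. At its Test nodes, including those with $n=0$ or $n=2\kappa$, define $\Phi=\rho^n$ if $c$ is true and $\Phi=0$ otherwise. If no further Test node is reached, take the next value of $\Phi$ to be zero. We show that $\Phi$ is a supermartingale.

If $c$ is false, the controller cannot name $x^{t-1}$, so the next value is zero. Let $c$ be true, and consider Hub$(g,r,s)$. Put $H=\pi\rho+(1-\pi)\rho^{-1}$, which lies in $[\rho^{-1},\rho]$. In units of $\rho^n$, assign the following values:

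- $H$ to the hub, to its rows, and to all columns other than $j_r$;
- $\rho$ to column $j_r$;
- $\rho^{-1}$ to the audit of row $i_r$, and zero to all other audits.

Leaving through any other column or audit names an address different from $x^{t-1}$, which gives the next value $\Phi=0$. Hence no choice of the controller increases the assigned value. At row $i_r$, the expected change multiplied by $4d$ is

$$w(\rho-H)+\nu(\rho^{-1}-H)=0 .$$

At any other row it is at most

$$4(\rho-H)-\nu H\le8\mu-\nu/\rho<0 .$$

Starting from this hub, the expected next value of $\Phi$ is therefore at most $\rho^nH$.

Since $y$ is false, (4.1) shows that at least one chosen sign $s_r$ differs from $\beta^{g,r}_{i_rj_r}$. By (4.5), the average of $\pi$ over $r$ is at most

$$\frac{L-1}L\Big(\frac12+\frac1{10L}\Big)+\frac3{10L}\le\frac12-\mu .$$

By (4.4), the average of $H$ is at most one. This proves the supermartingale property.

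The stage starts with $\Phi\le\rho^\kappa$, and it ends at a true claim only if $\Phi$ reaches $\rho^{2\kappa}$. This has probability at most $\rho^{-\kappa}$. A win requires some stage to turn a false claim into a true one. Hence $V^*_{i_*}\le T\rho^{-\kappa}+o(1)=o(1)$. ∎

## 5. Verification of the Lower Bound.

Fix a deterministic algorithm. We call each matrix $X^b$, with $b=(g,r)$, a *block*. We define $J$ by the formulas of Section 4 even when (4.2) fails, and extend the algorithm arbitrarily to the resulting answers.

In a product $Jv$, the hidden part of the component at Row$(b,s,i)$ is

$$\frac s{4d}\sum_jX^b_{ij}\big(v_{\mathrm{Col}(b,s,j)}-v_{\mathrm{Hub}(b,s)}\big).$$

In a product $J^Tw$, the hidden parts at the nodes Col$(b,s,\cdot)$ are given by one product with $(X^b)^T$. The hidden part at Hub$(b,s)$ is minus their sum.

Each product is therefore determined by two products with every block or its transpose, one for each sign. We give all these answers to the algorithm. Let $\mathcal T_n$ be the list of answers after $n$ products.

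Let $\Pi_b$ be the orthogonal projector, in the Frobenius inner product, onto the span of the linear functionals applied to block $b$ in the first $n$ products. The $n$th query is chosen before its answer is seen, so **$\Pi_b$ is determined by $\mathcal T_{n-1}$**. Define a probability distribution on sign matrices by

$$\lambda_b(\beta)\ \propto\ \exp\big(-\|\Pi_b(X^b-\beta)\|_F^2/(2\sigma^2)\big), \tag{5.1}$$

and let $\bar\beta^b$ be its mean. Then $\bar\beta^b$ is a function of $\mathcal T_{n-1}$ and $X^b$.

For $0\le t\le T$, let $\mathbb P_t$ be the distribution in which (4.1) is imposed only at stages $1,\dots,t$. The signs at later stages are independent and uniform. The distribution of Section 4 is $\mathbb P_T$. Let $\mathcal S_t$ consist of all addresses and all blocks outside stage $t$.

LEMMA 5.1 (Information in the Products).

*(a) Under $\mathbb P_{t-1}$, conditional on $(\mathcal S_t,\mathcal T_n)$, the sign matrices of stage $t$ are independent with distributions $\lambda_b$.*

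*(b) For every block, with $\|\cdot\|_2$ the spectral norm,*

$$\|\bar\beta^b\|_F^2\le2n\big(\|X^b\|_2^2+d\big)/\sigma^2 .$$

*Proof.* (a) Fix $\mathcal S_t$. List the scalar answers from stage $t$ in order. Apply Gram-Schmidt within each block, discarding redundant functionals. The resulting answers carry the same information as $\mathcal T_n$.

Each has the form $\langle Y,X^b\rangle$, where $Y$ is determined by earlier answers, has unit norm, and is orthogonal to the earlier functionals for that block. Given the signs and the earlier answers, it is normal with mean $\langle Y,\beta^b\rangle$ and variance $\sigma^2$. The likelihood is therefore proportional to the product over $b$ of the expressions in (5.1). The prior is uniform, which proves (a).

(b) Let $\mathrm{KL}$ be the relative entropy of $\lambda_b$ with respect to the uniform distribution. Subadditivity of entropy and Pinsker's inequality give $\|\bar\beta^b\|_F^2\le2\,\mathrm{KL}$. The exponential in (5.1) is at most one. With $\beta'$ uniform, Jensen's inequality then gives

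$$\mathrm{KL}\le-\log\mathbb E_{\beta'}\exp\Big(-\frac{\|\Pi_b(X^b-\beta')\|_F^2}{2\sigma^2}\Big)\le\frac{\|\Pi_bX^b\|_F^2+\operatorname{rank}\Pi_b}{2\sigma^2}.$$

Let $P$ and $P'$ project onto the spans of the vectors multiplied by $X^b$ and by its transpose, respectively. Their ranks sum to at most $2n$, and $\Pi_bX=XP+P'X(I-P)$. The two terms are orthogonal. Hence $\|\Pi_bX^b\|_F^2\le2n\|X^b\|_2^2$ and $\operatorname{rank}\Pi_b\le2nd$. ∎

Let $\mathrm{TV}_t(n)$ be the total variation distance between the distributions of $(\mathcal S_t,\mathcal T_n)$ under $\mathbb P_t$ and $\mathbb P_{t-1}$. Given the addresses, the stages are independent, so $\mathrm{TV}_t(0)=0$.

LEMMA 5.2 (One Stage per Product). *Uniformly for $2\le t\le T$ and $1\le n<T$,*

$$\mathrm{TV}_t(n)\le\mathrm{TV}_{t-1}(n-1)+O(\Lambda^{-1}\log^{L+2}\Lambda).$$

*Proof.* Let $g$ range over the tests of stage $t$. Let $\chi_g$ be the right side of (4.1), and let $i_r,j_r$ be the coordinates of $x^{t-1}$. Then

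$$\frac{d\mathbb P_t}{d\mathbb P_{t-1}}=\prod_g\Big(1+\chi_g\prod_r\beta^{g,r}_{i_rj_r}\Big).$$

By Lemma 5.1(a), the likelihood ratio for $(\mathcal S_t,\mathcal T_n)$ is the same expression with $\bar\beta$ in place of $\beta$. It is at least $1-\Psi$, where

$$\Psi=\min\Big\{1,\ \sum_g\prod_r|\bar\beta^{g,r}_{i_rj_r}|\Big\}.$$

Total variation is the expected positive part of one minus the likelihood ratio. Therefore $\mathrm{TV}_t(n)\le\mathbb E_{t-1}\Psi$.

The variable $\Psi$ depends only on $x^{t-1}$, the blocks of stage $t$, and $\mathcal T_{n-1}$. It is thus a function of $(\mathcal S_{t-1},\mathcal T_{n-1})$ with values in $[0,1]$. It follows that

$$\mathbb E_{t-1}\Psi\le\mathbb E_{t-2}\Psi+\mathrm{TV}_{t-1}(n-1). \tag{5.2}$$

Under $\mathbb P_{t-2}$, the address $x^{t-1}$ is uniform and independent of all blocks, and hence of all the $\bar\beta^b$. Averaging over this address and using the Cauchy-Schwarz inequality gives

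$$\mathbb E_{x^{t-1}}\prod_r|\bar\beta^{g,r}_{i_rj_r}|=\prod_r\Big(\frac1{d^2}\sum_{i,j}|\bar\beta^{g,r}_{ij}|\Big)\le\prod_r\frac{\|\bar\beta^{g,r}\|_F}{d}. \tag{5.3}$$

Under $\mathbb P_{t-2}$, each block of stage $t$ has independent centered entries with bounded subgaussian norm. Such a matrix satisfies $\|X^b\|_2\le C\sqrt d$ except with probability $2e^{-d}$ [20, Theorem 4.4.5]. When this bound holds, Lemma 5.1(b) gives

$$\frac{\|\bar\beta^b\|_F}{d}=O\big(\sigma^{-1}\sqrt{n/d}\,\big)=O(\Lambda^{-\eta/2}\log\Lambda).$$

Since $\eta L/2\ge9$, the expectation of (5.3) is $O(\Lambda^{-9}\log^L\Lambda)$. Summing over the $O(\Lambda^8\log^2\Lambda)$ tests bounds $\mathbb E_{t-2}\Psi$, and (5.2) completes the proof. ∎

THEOREM 5.3 (Lower Bound). *Fix $0<\eta<1/2$. For every sufficiently large $\Lambda$ there are $N\le\Lambda^{24/\eta}$, a node $i_*$, and data $\mathcal M,\mathcal C$ satisfying Assumption 2.1(a), with two controls and at most two nonzeros in each row of $\mathcal M$, for which the following holds.*

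*For every randomized algorithm that uses at most $\Lambda^{1/2-\eta}$ products with $J$ and $J^T$, there is a stochastic matrix $J$, independent of the control, such that $0\le V^*\le\mathbf e$ and the algorithm's estimate of $V^*_{i_*}$ has error greater than $1/3$ with probability greater than $1/3$.*

*Proof.* Use the data of Section 4.2. Suppose that some algorithm has error at most $1/3$, with probability at least $2/3$, for every such $J$.

Draw $J$ from $\mathbb P_T$. By (4.2) and Proposition 4.1, comparing the estimate with $1/2$ identifies $x^T$ with probability at least $2/3-o(1)$. Fixing the random choices gives a deterministic algorithm with at least this success probability. We may assume that it makes exactly $T-1$ products.

Apply Lemma 5.2 repeatedly, ending at $\mathrm{TV}_1(0)=0$. This gives

$$\mathrm{TV}_T(T-1)=O(T\Lambda^{-1}\log^{L+2}\Lambda)=o(1).$$

Under $\mathbb P_{T-1}$, the address $x^T$ is independent of all blocks, so it is identified with probability at most $1/2$. Success is determined by $(\mathcal S_T,\mathcal T_{T-1})$. Its probability under $\mathbb P_T$ is therefore at most $1/2+o(1)$, a contradiction. ∎

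COROLLARY 5.4 (Optimal Exponent). *Consider equations satisfying Assumption 2.1 and $\|V^*\|\le1$, in the cost model of Section 2.2. Call $\theta$ attainable if there are a constant $C$ and a randomized algorithm that, for every $0<\varepsilon<1$, finds $V^*$ within $\varepsilon$ with probability at least $2/3$, using at most*

$$C\,\Lambda^\theta\log^C(2N|Z|\Lambda/\varepsilon)$$

*products. The infimum of the attainable $\theta$ is $1/2$, whether or not transposed products are allowed. It is also $1/2$ for the class of equations with an uncontrolled jump matrix, and for the class of discounted MDPs.*

*Proof.* Theorem 3.4 with $W^0=0$ attains every $\theta>1/2$. Theorem 5.3 excludes every $\theta<1/2$, since there $\log N=O(\log\Lambda)$.

For MDPs, replace (4.3) by $\mathcal M_{(i,q)}=\mathbf e_i^T$ and $J_{(i,q)}=\mathbf e_{i(q)}^T$. The equation is unchanged and the altered rows of $J$ are public, so the same proof applies. ∎

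## 6. Conclusion.

Lagging the jump term requires a number of products proportional to $\Lambda$ in the worst case. Treating a sampled part of the jump matrix implicitly, and reusing the samples, reduces this to $\Lambda^{1/2+\eta}$ times a polylogarithmic factor. No randomized algorithm achieves an exponent below $1/2$ on the whole class, even when local control problems are solved for free.

The results leave open the best dependence on $N$ and whether the exponent $1/2$ is itself attained. They also leave open how much can be gained when the jump matrix has further known structure, such as translation invariance.

## REFERENCES

[1] M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91:325–349, 2013.

[2] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *Conference on Learning Theory*, 2020.

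[3] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[4] Y. d'Halluin, P. A. Forsyth, and G. Labahn. A penalty method for American options with jump diffusion processes. *Numerische Mathematik*, 97:321–352, 2004.

[5] Y. d'Halluin, P. A. Forsyth, and K. R. Vetzal. Robust numerical methods for contingent claims under jump diffusion processes. *IMA Journal of Numerical Analysis*, 25:87–112, 2005.

[6] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum. Delegating computation: interactive proofs for muggles. *Journal of the ACM*, 62(4), 2015.

[7] V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. *Operations Research*, 71:517–535, 2023.

[8] Y. Huang, P. A. Forsyth, and G. Labahn. Combined fixed point and policy iteration for Hamilton-Jacobi-Bellman equations in finance. *SIAM Journal on Numerical Analysis*, 50:1861–1882, 2012.

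[9] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.

[10] R. Jayaram and D. P. Woodruff. Perfect $L_p$ sampling in a data stream. *SIAM Journal on Computing*, 50:382–439, 2021.

[11] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang. Reusing samples in variance reduction. Preprint, 2025.

[12] J. Lee and E. K. Ryu. Accelerating value iteration with anchoring. In *Advances in Neural Information Processing Systems*, 2023.

[13] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 39:859–868, 1992.

[14] U. M. Maurer. Conditionally-perfect secrecy and a provably-secure randomized cipher. *Journal of Cryptology*, 5:53–66, 1992.

[15] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22:211–219, 1993.

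[16] A. Rakhsha, A. Wang, M. Ghavamzadeh, and A. Farahmand. Operator splitting value iteration. In *Advances in Neural Information Processing Systems*, 2022.

[17] M. Saks and S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *Journal of Computer and System Sciences*, 58:376–403, 1999.

[18] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

[19] A. Sidford, M. Wang, X. Wu, and Y. Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. In *ACM-SIAM Symposium on Discrete Algorithms*, 2018.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
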